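# The Price of an Unknown Bound on Instance- and Label-dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Bounded Instance- and Label-dependent label Noise (BILN), noisy data determine the Bayes label outside a band whose width is set by the noise bound. Cheng et al. (2020) ask an expert for one batch of labels inside the band, and report that their algorithm works about as well when the bound is unknown. We prove that no one-batch algorithm can guarantee this. Let $\mu$ be the mass of the band and $d$ the VC dimension. With a known bound $\rho$, $m$ expert labels give excess risk of order $\rho\mu\,d/m$. If $\rho$ is only known to lie in a fixed interval, the best one-batch guarantee proportional to $\mu$ is of order $\rho\mu\sqrt{d/m}$, even for halfspaces and with unlimited noisy data. A second batch restores the rate $\rho\mu\,d/m$, and further batches gain only a constant factor. These rates follow from upper and lower bounds that match distribution by distribution.

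## 1. Introduction

When the chance of a wrong label depends on both the instance and its class, no amount of noisy data identifies the Bayes classifier. Cheng et al. (2020) observed that an upper bound on the noise rates confines the ambiguity to a band on which the noisy posterior is close to $1/2$. Outside the band, examples can be *distilled*, i.e., given their Bayes labels automatically. Inside it, their algorithm sends one random batch of instances to an expert, who returns Bayes labels.

The noise bound is rarely available. Cheng et al. therefore propose a nearest-neighbor substitute, which in their experiments is comparable to the true bound and sometimes better. Later work fixes the bound by hand (Yang et al., 2022). Underestimating the bound leaves wrong labels uncorrected. Overestimating it spreads the expert's effort over a band that may be far too heavy.

In this paper, we determine how many expert labels it costs not to know the bound. Write $\mu(\rho)$ for the mass of the band under bound $\rho$. Suppose that the candidate bounds form an interval of length $\Lambda$ in log-odds, and that all their bands have mass at least $2^{-K}$. Table 1 gives the worst-case budgets. Our main theorems are finer, and give the budgets for each noisy distribution separately.

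*Table 1. Expert labels necessary and sufficient for excess risk $\gamma\rho\mu(\rho)$, up to universal constants.*

| Learner | Expert labels |
|---|---|
| Known bound | $d/\gamma$ |
| Unknown bound, one batch | $(d/\gamma)\cdot\min\{K,\Lambda/\gamma\}$ |
| Unknown bound, two or more batches | $(d+\min\{K,\Lambda\})/\gamma$ |

**Related Works:** Without an expert, Im & Grigas (2023) proved an irreducible excess risk proportional to the noise level. Zhu et al. (2024) proved one proportional to the mass of a low-signal region. These results show that trusted labels are needed, but do not count them.

Learning from a weak and a strong labeler was studied by Urner et al. (2012) and Zhang & Chaudhuri (2015). The latter is the work closest to our upper bounds. It learns where the labelers differ while controlling false negatives, and our first batch uses the same idea. Their method takes logarithmically many epochs and samples the whole disagreement region of the hypothesis class. When that region has constant mass, their bound at our target risk contains a term of order $1/(\gamma\rho\mu(\rho))$. Our two-batch budget has no such dependence on $\mu(\rho)$. Candès et al. (2025) also set a confidence threshold from a pilot sample of expert labels, for a fixed absolute error.

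Jiang & Ma (2025) found a polynomial price for an unknown margin parameter in batched contextual bandits, which disappears with order $\log\log T$ batches at horizon $T$. Our criterion is in the spirit of theirs. Our lower bounds hide a few cells among many, a standard device in active learning (Dasgupta, 2005; Hanneke & Yang, 2015). The new step is to evaluate the same expert answers under two different noise bounds, at every relevant scale. We know of no earlier bound on the cost of an unknown noise bound in this model.

**Organization:** Sec. 2 defines the model, Sec. 3 states the bounds and algorithms, Sec. 4 evaluates them for halfspaces, and Sec. 5 concludes. Proofs follow in the supplementary material.

## 2. Problem Setup

Let $X\sim P$ have clean label $Y$ and noisy label $\widetilde Y$ in $\{-1,+1\}$. Let $\eta(x)$ and $\tilde\eta(x)$ be their conditional probabilities of being $+1$, and let $\rho_y(x)=\Pr(\widetilde Y=-y\mid X=x,Y=y)$. With $\operatorname{sgn}(0)=+1$, put
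$$g^*=\operatorname{sgn}(2\eta-1),\qquad \tilde g=\operatorname{sgn}(2\tilde\eta-1),\qquad s=|2\tilde\eta-1|,\qquad \Delta=\tilde g\cdot(2\eta-1).$$
The excess 0-1 risk of a classifier $g$ is $\mathcal E(g)=\int_{\{g\ne g^*\}}|\Delta|\,dP$. The *band* at $t$ is $B_t=\{s\le t\}$, and its mass is $\mu(t)=P(B_t)$.

**Assumption 1** (BILN with bound $\rho$). For all $x$, we have $\rho_{\pm1}(x)\le\rho$ and $\rho_{+1}(x)+\rho_{-1}(x)<1$.

**Assumption 2.** The classifier $g^*$ belongs to a known class $\mathcal H$ of VC dimension at most $d$, where $d\ge2$.

A learner knows the noisy distribution $(P,\tilde\eta)$ and an interval $I=[a,b]\subset(0,1)$ of candidate bounds. It may query $g^*$ at any $m$ points, randomize, and output any classifier $\hat g$. All queries in a batch are chosen before any of them is answered. Such a learner can simulate noisy samples, so our lower bounds hold for every noisy sample size. The usual measurability conventions apply.

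**Definition 1.** A learner is *$\gamma$-accurate* if
$$\mathbb E\,\mathcal E(\hat g)\le\gamma\,\rho\,\mu(\rho)$$
for every $\rho\in I$ and every problem with the given noisy distribution that satisfies Assumptions 1 and 2. We write $M_1(\gamma)$ for the least $m$ such that every class of VC dimension at most $d$ has a $\gamma$-accurate one-batch learner with $m$ queries. The budgets $M_2(\gamma)$ and $M_\infty(\gamma)$ are defined likewise for two batches and for any number of batches.

We measure distances between bounds in log-odds:
$$\nu(dt)=\frac{dt}{t(1-t)},\qquad \Lambda=\nu(I),\qquad \lambda(t,\rho)=\min\{1,\nu([t,\rho])\}.$$
Throughout, $\theta\in(0,1]$ is an accuracy parameter. Numerical constants are not optimized.

## 3. Learning with an Unknown Noise Bound

Sec. 3.1 justifies the benchmark in Definition 1, and Sec. 3.2 introduces two measures of how the band grows. Secs. 3.3 and 3.4 show that these measures determine the budgets. Sec. 3.5 treats finite samples and unequal bounds, and Sec. 3.6 treats a weaker expert.

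### 3.1. Learning with a Known Bound

We first describe the clean posteriors that the noisy data leave possible.

**Lemma 1.** *A clean posterior can produce $\tilde\eta$ under Assumption 1 if and only if $|s-(1-\rho)\Delta|\le\rho$ everywhere. Consequently:*

*(a) If $g^*(x)\neq\tilde g(x)$, then $s(x)\le\rho$ and $|\Delta(x)|\le2\rho\,\lambda(s(x),\rho)$.*

*(b) On $B_\rho$ we have $|\Delta|\le3\rho$.*

*(c) The value $\Delta(x)=s(x)$ is always admissible. On $B_t$ with $t\le\rho$, so is every value in $[-\rho\lambda(t,\rho)/2,\ \rho]$.*

The first half of (a) is the distillation rule of Cheng et al. The rest exhibits the asymmetry behind our results. Near the edge of the band, failing to overturn $\tilde g$ is cheap, while overturning it wrongly can still cost $\rho$.

By (a), the classifier $\tilde g$ is $2$-accurate with no queries. Thus $\gamma$ measures the gain due to the expert.

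**Proposition 1.** *Let $I=\{\rho\}$. Then $M_1(3\theta)\le d/\theta$. If $P$ is atomless and some $t<\rho$ satisfies $\mu(t)\ge\mu(\rho)/2>0$ and $\lambda(t,\rho)\ge\theta$, then $M_\infty(\theta/160)\ge d/(4\theta)$.*

Such a $t$ exists for all small $\theta$ whenever $\mu$ is positive and continuous at $\rho$. With a known bound, the budget is therefore of order $d/\gamma$, and one batch suffices.

### 3.2. Measuring the Growth of the Band

**Definition 2.** For an integer $k\ge0$, *level $k$* is the interval
$$J_k=\{t\in I:\ 2^{-k-1}<\mu(t)\le2^{-k}\},$$
and $\lambda_k=\min\{1,\nu(J_k)\}$. The level is *long* if $\lambda_k>2\theta$. It is *critical* if there are $t\in J_k$ and $\rho\in I$ with $t<\rho$ and
$$\mu(t)\,\lambda(t,\rho)\ge\theta\,\mu(\rho).\tag{1}$$
Let $N(\theta)$ be the number of critical levels, and let $L(\theta)$ be the sum of $\lambda_k$ over the long levels.

Condition (1) says that leaving $B_t$ uncorrected would be too costly under some larger bound $\rho$.

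**Lemma 2.** *Every long level is critical, and every critical level $i$ satisfies $\sum_{k\le i}2^{k-i}\lambda_k\ge\theta/2$. Moreover, $L(\theta)\le\min\{N(\theta),\Lambda\}$ and $N(\theta)\le4\Lambda/\theta$.*

If $\mu$ is positive anywhere on $[a,b)$, then $N(\theta)\ge1$ for all small $\theta$. Whenever $N(\theta)\ge1$, the bounds in each of the next two theorems match up to universal factors in the accuracy and the budget.

### 3.3. Labeling in One Batch

A one-batch learner pays the full known-bound budget once for each critical level.

**Theorem 1.** *For every noisy distribution with atomless $P$ and every interval $I$,*
$$M_1(\theta/640)\ \ge\ \frac{d\,N(\theta)}{4\theta},\qquad M_1(51\theta)\ \le\ \frac{2d\,(N(\theta)+1)}{\theta}.$$
*The upper bound also holds when $P$ has atoms.*

The algorithm of Cheng et al. chooses its queries from the noisy sample alone. The lower bound therefore applies to it, whatever rule is used to guess the noise bound, estimate $\tilde\eta$, select the batch, or reweight the examples.

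### 3.4. Labeling in Two Batches

With a second batch, the cost becomes additive and independent of $d$. Let $S_k=\bigcup_{t\in J_k}B_t$, so that $P(S_k)\le2^{-k}$. We use the one-inclusion predictor of Haussler et al. (1994), recalled in Sec. A.1. Sampling from a set of mass zero is skipped.

> **Algorithm 1** Two-batch learning with BILN
>
> **Input:** $P$, $\tilde\eta$, $\mathcal H$, $I$, $\theta$.
>
> 1. *First batch.* Query $\lfloor1/\theta\rfloor$ independent points from $P(\cdot\mid B_a)$. For each long level $k$, query $\lfloor\lambda_k/(2\theta)\rfloor$ independent points from $P(\cdot\mid S_k)$.
> 2. Let $\hat\rho$ be the largest $s(x)$ among these points with $g^*(x)\ne\tilde g(x)$, or $-1$ if there is none.
> 3. *Second batch.* Query $\lfloor d/\theta\rfloor$ independent points from $P(\cdot\mid B_{\hat\rho})$, and train the one-inclusion predictor $h$ on them.
> 4. Output $h$ on $B_{\hat\rho}$ and $\tilde g$ elsewhere.

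By Lemma 1(a), the estimate $\hat\rho$ never exceeds the true bound.

**Theorem 2.** *For every noisy distribution and every interval $I$, Algorithm 1 gives*
$$M_2(21\theta)\le\frac{d+1+L(\theta)}{\theta}\le\frac{d+1+\Lambda}{\theta}.$$
*If $P$ is atomless and $N(\theta)\ge1$, then*
$$M_\infty(\theta/640)\ge\frac{d+L(\theta)}{5\theta}.$$

For example, $I=[0.01,0.99]$ has $\Lambda<10$. On this interval, two batches achieve the budget $O(d/\gamma)$ for every noisy distribution.

### 3.5. Learning Without Knowledge of the Noisy Distribution

The two-batch guarantee extends to a finite pool, an estimated posterior, and separate bounds $\rho_y(x)\le\rho_{y\max}$ for the two classes.

**Theorem 3.** *Let $\hat\eta$ be a fixed $[0,1]$-valued function with $\sup|\hat\eta-\tilde\eta|\le\delta$. Suppose that both numbers $\rho_{\pm1\max}+2\delta$ lie in $I$, and let $\bar u$ be the larger. Put*
$$\mu_\delta=P\Big(\tfrac{1-\rho_{+1\max}}2-2\delta\le\tilde\eta\le\tfrac{1+\rho_{-1\max}}2+2\delta\Big).$$
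*Let $n\ge m\ge4$. Given only $\hat\eta$, $\mathcal H$, $I$ and $n$ independent instances from $P$, a learner can query at most $m$ of these instances in two batches and achieve*
$$\mathbb E\,\mathcal E(\hat g)\le4\bar u\,(3d+2\Lambda+2)\Big(\frac{\mu_\delta}{m}+\frac4n\Big).$$

Here $\hat\eta$ may be fitted on a separate noisy sample. The learner needs neither the noise bounds nor $\delta$.

### 3.6. Replacing Bayes Labels by Clean Labels

Theorem 2 depends on the assumption of Cheng et al. that the expert returns Bayes labels. With clean labels, no budget works uniformly in the band mass, however many batches are allowed.

**Proposition 2.** *Suppose that a query at $x$ returns an independent draw of $Y$ given $X=x$. Let $I=[1/4,1/2]$, $0<\gamma\le1/10$ and $0<\varepsilon\le1/2$. There are a noisy distribution with $\mu(1/4)=\varepsilon$ and a class of two classifiers for which every $\gamma$-accurate learner needs $\ln(1/\varepsilon)/(20\gamma^2)$ queries. With a known bound, $\lceil16/\gamma^2\rceil$ queries suffice.*

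## 4. Evaluations on Explicit Distributions

Let $Z$ be uniform on the irrationals in $(0,1)$, and let $X=(Z,Z^2,\dots,Z^p)$ with $p\ge4$. Let $\tilde\eta(X)=(1+\phi(Z))/2$, where $\phi:(0,1]\to(0,1)$ is continuous and strictly increasing. Then $\mu(\phi(z))=z$.

**Proposition 3.** *For these distributions, the lower bounds of Theorems 1 and 2 hold for halfspaces in $\mathbb R^p$, with $d=p+1$ and the budgets divided by $3$.*

Every lower bound in this section therefore holds for halfspaces when $d\ge5$.

### 4.1. The Case Where the Noisy Distribution Is Worst Possible

**Corollary 1.** *Let $K\in\{1,2,\dots,\infty\}$ and $0<\gamma\le\min\{1,\Lambda\}/3840$. Taking suprema over noisy distributions with $\mu(a)\ge2^{-K}$, we have, up to universal constants,*
$$\sup M_1(\gamma)\asymp\frac d\gamma\min\Big\{K,\frac\Lambda\gamma\Big\},\qquad \sup M_2(\gamma)\asymp\sup M_\infty(\gamma)\asymp\frac{d+\min\{K,\Lambda\}}\gamma.$$

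For fixed $I$ and $K=\infty$, the best accuracy is thus of order $\sqrt{d/m}$ with one batch and $d/m$ with two. The corollary also shows that a polynomial gap requires exponentially light bands. If every band has mass at least $\mu_0$, one batch loses a factor $O(\log(2/\mu_0))$.

### 4.2. The Case Where the Noisy Distribution Is Fixed

**Corollary 2.** *The following hold for all sufficiently small $\gamma$.*

*(a) Let $\alpha>0$, $I=[1/4,1/2]$ and $\phi(z)=\frac14+\frac14(1+\log_2\frac1z)^{-\alpha}$. With constants depending on $\alpha$,*
$$M_1(\gamma)\asymp d\,\gamma^{-1-1/(1+\alpha)},\qquad M_2(\gamma)\asymp d/\gamma.$$

*(b) Let $K\ge1$ be an integer, $I=[2^{-K-1},1/2]$ and $\phi(z)=z/2$. Then*
$$M_1(\gamma)\asymp dK/\gamma,\qquad M_2(\gamma)\asymp M_\infty(\gamma)\asymp(d+K)/\gamma.$$

By (a), every one-batch exponent strictly between $1$ and $2$ occurs for some fixed distribution. By (b), the product-versus-sum separation already appears when $\tilde\eta$ is affine in $X$.

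## 5. Conclusion

We determined the expert budget for learning with BILN when the noise bound is unknown. The single batch used by Cheng et al. is sufficient for the optimal rate when the bound is known, and can lose a square root when it is not. A preliminary batch that locates the band removes this loss.

Our results concern label counts, and the one-inclusion predictor is not efficient in general. We have not determined the exact budgets for clean-label experts or for more than two classes.

## Supplementary Material

## A. Auxiliary Results

### A.1. Two Sampling Facts

**Fact 1** (Haussler et al., 1994). Let $\mathcal H$ have VC dimension at most $d$. Given $\ell$ independent points from any distribution $Q$, labeled by any member of $\mathcal H$, the one-inclusion predictor has expected $Q$-error at most $d/(\ell+1)$.

**Fact 2.** Let $G$ be a fixed set, and let $X_1,\dots,X_\ell\sim Q$ be independent. If a random variable $\hat\rho$ satisfies $\hat\rho\ge s(X_i)$ whenever $X_i\in G$, then $\mathbb E\,Q(G\cap\{s>\hat\rho\})\le1/(\ell+1)$.

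To prove Fact 2, draw one more point from $Q$. If it lies in $G\cap\{s>\hat\rho\}$, it is the unique maximizer of $s$ among those of the $\ell+1$ points that lie in $G$. By exchangeability, this has probability at most $1/(\ell+1)$.

### A.2. Hidden Cells

For a set $F$, let $g_F$ equal $-\tilde g$ on $F$ and $\tilde g$ elsewhere. Write $\hat F=\{\hat g\ne\tilde g\}$, and let $m_A$ be the number of queries in a set $A$.

Let $P$ be atomless, $P(A)>0$, $r\ge1$ and $q=\lceil4/\theta\rceil$, so that $4\le q<5/\theta$. Split $A$ into $r$ blocks of $q$ cells each, all cells having equal mass. In each block, independently choose one uniformly random *hidden* cell. Let $F$ be $A$ minus the hidden cells, and let the expert answer with $g_F$. Put
$$\mathrm{FP}=P\big(\hat F\cap(A\setminus F)\big),\qquad \mathrm{FN}=P(F\setminus\hat F).$$

**Lemma 3.** *Any learner with $\mathbb E[\mathrm{FP}+\theta\,\mathrm{FN}]\le\theta P(A)/40$ has $\mathbb E\,m_A>r/(2\theta)$, whatever its number of batches.*

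*Proof.* Suppose that $\mathbb E\,m_A\le rq/8$. Call a block *open* if, at the end, at most $q/2$ of its cells have been queried and its hidden cell has not.

Fix the learner's randomness and the hidden cells of the other blocks. Until it hits this block's hidden cell, the learner visits the block's cells in a fixed order. So the hidden cell is among the first $\lfloor q/2\rfloor$ distinct cells visited with probability at most $1/2$. A block that is not open either has this property or receives more than $q/2$ queries. The expected number of open blocks is therefore at least $r/2-2\mathbb E\,m_A/q\ge r/4$.

Now condition on the learner's randomness and all answers, which fixes $\hat F$. The hidden cell of an open block is uniform among its $c$ unqueried cells, where $2\le q/2\le c\le q$. These cells have total mass at least $P(A)/(2r)$. A point of these cells contributes $1/c\ge1/q$ to the conditional expectation of $\mathrm{FP}+\theta\,\mathrm{FN}$ if it is in $\hat F$. Otherwise it contributes $\theta(1-1/c)\ge1/q$. Hence
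$$\mathbb E[\mathrm{FP}+\theta\,\mathrm{FN}]\ge\frac r4\cdot\frac{P(A)}{2r}\cdot\frac1q>\frac{\theta P(A)}{40},$$
a contradiction. Thus $\mathbb E\,m_A>rq/8\ge r/(2\theta)$. ∎

**Lemma 4.** *Apply the construction to several disjoint sets $A$. The class of all resulting $g_F$ has VC dimension at most $r+1$.*

*Proof.* It suffices to consider the sets $F$. A shattered set lies in one $F$, hence in one $A$. Its points lie in distinct cells, since no $F$ splits a cell. If it had $r+2$ points, an $F$ containing exactly one of them would have at least $r+1$ hidden cells. ∎

**Lemma 5.** *Suppose that $A\subset B_t$ and that $\mathcal H$ contains all the $g_F$. A $\gamma$-accurate learner satisfies*
$$\mathbb E\big[\mathrm{FP}+\tfrac12\lambda(t,u)\,\mathrm{FN}\big]\le\gamma\,\mu(u)\qquad\text{for every }u\in I\text{ with }u>t.$$

*Proof.* Given $F$, set $\Delta=u$ on $A\setminus F$, $\Delta=-u\lambda(t,u)/2$ on $F$, and $\Delta=s$ off $A$. By Lemma 1(c), this problem has bound $u$. Its Bayes classifier is $g_F$ for every $u$, so the law of $\hat g$ does not depend on $u$. Its excess risk is at least $u(\mathrm{FP}+\frac12\lambda(t,u)\mathrm{FN})$. Apply Definition 1 and average over $F$. ∎

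## B. Proofs

### B.1. Proof of Lemma 1

We have $\tilde\eta=(1-\rho_{+1})\eta+\rho_{-1}(1-\eta)$. Under bound $\rho$, this lies in $[(1-\rho)\eta,\ \rho+(1-\rho)\eta]$. Every value in that interval is attained with one noise rate equal to zero, so the constraint on the sum of the rates is met. Membership in the interval is equivalent to $|s-(1-\rho)\Delta|\le\rho$.

For $0\le t\le\rho$, direct computation gives
$$\frac{\rho-t}{1-t}=\rho\big(1-e^{-\nu([t,\rho])}\big)\in\big[\tfrac12\rho\lambda(t,\rho),\ \rho\lambda(t,\rho)\big].\tag{2}$$

(a) Here $\Delta\le0$, so $s+(1-\rho)|\Delta|\le\rho$. With $v=(\rho-s)/(1-\rho)$, we get
$$|\Delta|\le\min\{1,v\}\le\frac{2v}{1+v}=\frac{2(\rho-s)}{1-s}.$$
Now apply (2).

(b) On $B_\rho$, we have $|\Delta|\le\min\{1,2\rho/(1-\rho)\}\le3\rho$.

(c) The value $\Delta=s$ corresponds to no noise. The admissible values are those in $[-1,1]$ between $-(\rho-s)/(1-\rho)$ and $(\rho+s)/(1-\rho)$. The upper end is at least $\rho$. On $B_t$ we have $(\rho-s)/(1-\rho)\ge(\rho-t)/(1-t)$, and (2) applies. ∎

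### B.2. Proof of Proposition 1

Train the one-inclusion predictor on $\lfloor d/\theta\rfloor$ points from $P(\cdot\mid B_\rho)$. Use it on $B_\rho$, and use $\tilde g$ elsewhere. By Fact 1 and Lemma 1(a,b), the expected excess risk is at most $3\theta\rho\mu(\rho)$.

For the lower bound, take $A=B_t$, $r=d-1$ and $\gamma=\theta/160$. Lemma 4 shows that the class is allowed. Lemma 5 with $u=\rho$ gives
$$\mathbb E[\mathrm{FP}+\theta\,\mathrm{FN}]\le2\gamma\mu(\rho)\le\theta P(A)/40.$$
Lemma 3 then gives $m>r/(2\theta)\ge d/(4\theta)$. ∎

### B.3. Proof of Lemma 2

A long level contains points $t<\rho$ with $\lambda(t,\rho)\ge2\theta$. Since $\mu(t)>\mu(\rho)/2$, condition (1) holds. Together with $\lambda_k\le1$ and $\sum_k\lambda_k\le\Lambda$, this gives $L(\theta)\le\min\{N(\theta),\Lambda\}$.

Let $t\in J_i$ and $\rho\in J_j$ satisfy (1), so that $j\le i$. Levels $j,\dots,i$ cover $[t,\rho]$, so
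$$\sum_{k=j}^i\lambda_k\ge\lambda(t,\rho)\ge\theta\,2^{i-j-1}.$$
Hence $\sum_{k\le i}2^{k-i}\lambda_k\ge\theta/2$. Summing over critical $i$ gives $N(\theta)\,\theta/2\le2\sum_k\lambda_k\le2\Lambda$. ∎

### B.4. Proof of the Lower Bounds in Theorems 1 and 2

Let $\gamma=\theta/640$.

**Critical levels.** For each critical $k$, fix $t_k\in J_k$ and $\rho_k$ satisfying (1). Choose disjoint sets $A_k\subset B_{t_k}$ with $P(A_k)=2^{-k-2}$. To do so, go through the finitely many critical $k$ in decreasing order. The sets already chosen have total mass below $2^{-k-2}$, while $\mu(t_k)>2^{-k-1}$ and $P$ is atomless.

Apply Sec. A.2 to each $A_k$ with $r=d-1$, and let $\mathcal H$ be the resulting class. By Lemma 4, its VC dimension is at most $d$.

Consider a $\gamma$-accurate learner and the random target built on one $A_k$. Since $\mu$ is right-continuous, there is $u\in(t_k,\rho_k]$ with $\mu(u)\le2\mu(t_k)$. Lemma 5 at this smaller bound gives
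$$\mathbb E\,\mathrm{FP}\le2\gamma\mu(t_k).$$
Lemma 5 at the larger bound $\rho_k$, together with (1), gives
$$\theta\,\mathbb E\,\mathrm{FN}\le\frac{2\gamma\theta\mu(\rho_k)}{\lambda(t_k,\rho_k)}\le2\gamma\mu(t_k).$$
The sum is at most $4\gamma2^{-k}=\theta P(A_k)/40$. By Lemma 3,
$$\mathbb E\,m_{A_k}>\frac r{2\theta}\ge\frac d{4\theta}.\tag{3}$$

For a one-batch learner, the law of the queries does not depend on the target. We may therefore sum (3) over $k$, which proves the lower bound in Theorem 1. For an arbitrary learner, a single critical level gives $M_\infty(\gamma)\ge d/(4\theta)$.

**Long levels.** For each long $k$, now choose $t_k<\rho_k$ in $J_k$ with $\lambda(t_k,\rho_k)\ge\lambda_k/2$. Choose disjoint $A_k\subset B_{t_k}$ of mass $2^{-k-2}$ as above, so that $\mu(\rho_k)\le4P(A_k)$. Split $A_k$ into $q_k=\lceil4\lambda_k/\theta\rceil\le5\lambda_k/\theta$ cells of equal mass.

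Let $\mathcal H$ consist of $\tilde g$ and all $g_C$ with $C$ a cell. Its VC dimension is at most one. For a $\gamma$-accurate learner, write $\mathbb E_0$ and $\mathbb E_C$ for expectations when the expert answers with $\tilde g$ and with $g_C$.

Fix $k$. The problem with $\Delta=\rho_k$ on $A_k$ and $\Delta=s$ elsewhere has bound $\rho_k$ and Bayes classifier $\tilde g$. Hence
$$\mathbb E_0P(\hat F\cap A_k)\le\gamma\mu(\rho_k)\le P(A_k)/4.$$
For a cell $C\subset A_k$, the problem with $\Delta=-\rho_k\lambda_k/4$ on $C$ and $\Delta=s$ elsewhere has bound $\rho_k$ and Bayes classifier $g_C$. Hence
$$\sum_{C\subset A_k}\mathbb E_CP(C\setminus\hat F)\le q_k\cdot\frac{4\gamma\mu(\rho_k)}{\lambda_k}\le\frac{P(A_k)}8.$$

With the same internal randomness, the runs against $\tilde g$ and $g_C$ coincide unless the former queries $C$. Therefore
$$\sum_{C\subset A_k}\mathbb E_CP(C\setminus\hat F)\ \ge\ \mathbb E_0\sum_{C\subset A_k\text{ unqueried}}P(C\setminus\hat F)\ \ge\ P(A_k)\Big(\frac34-\frac{\mathbb E_0m_{A_k}}{q_k}\Big).$$
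It follows that $\mathbb E_0m_{A_k}\ge q_k/2\ge2\lambda_k/\theta$. All these expectations refer to the same run, so summing over $k$ gives $M_\infty(\gamma)\ge2L(\theta)/\theta$.

The two bounds on $M_\infty(\gamma)$ together give $d+L(\theta)\le5\theta M_\infty(\gamma)$. ∎

### B.5. Proof of the Upper Bounds in Theorems 1 and 2

Fix a problem with bound $\rho\in I$, and let $G=\{g^*\ne\tilde g\}\subset B_\rho$. Both learners below use steps 1 and 2 of Algorithm 1, and output $\tilde g$ outside $B_{\hat\rho}\subset B_\rho$. If $\mu(\rho)=0$, their excess risk is zero. Otherwise let $\rho\in J_j$, and note that
$$\sum_{k\ge j}P(S_k)\le2^{1-j}\le4\mu(\rho).\tag{4}$$

**Loss outside $B_{\hat\rho}$.** Almost every $x$ has $\mu(s(x))>0$. For such an $x\in B_\rho\setminus B_a$, the levels $k\ge j$ cover $[s(x),\rho]$, and $x\in S_k$ whenever $J_k$ meets this interval. So for almost every $x\in B_\rho$,
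$$\lambda(s(x),\rho)\le\mathbf 1[x\in B_a]+\sum_{k\ge j}\lambda_k\mathbf 1[x\in S_k].\tag{5}$$

Let $U=G\setminus B_{\hat\rho}$. We have
$$\mathbb E\,P(U\cap B_a)\le\theta\mu(a),\qquad \lambda_k\,\mathbb E\,P(U\cap S_k)\le2\theta P(S_k).$$
The first inequality follows from Fact 2. The second follows from Fact 2 for long $k$, and from $\lambda_k\le2\theta$ for other $k$. By Lemma 1(a), (4) and (5), the expected loss outside $B_{\hat\rho}$ is at most
$$2\rho\big(\theta\mu(a)+8\theta\mu(\rho)\big)\le18\,\theta\rho\mu(\rho).\tag{6}$$

**Two batches.** Given the first batch, Fact 1 and Lemma 1(b) bound the expected loss on $B_{\hat\rho}$ by $3\theta\rho\mu(\rho)$. With (6), Algorithm 1 is $21\theta$-accurate. It makes at most $(1+L(\theta)/2+d)/\theta$ queries. This proves the upper bound in Theorem 2.

**One batch.** Along with step 1, query $\lfloor d/\theta\rfloor$ independent points from $P(\cdot\mid B_a)$, and as many from $P(\cdot\mid S_k)$ for each critical $k$. Train a one-inclusion predictor for each of these nested sets. By Lemma 2, the total number of queries is at most
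$$\frac{1+L(\theta)/2+d(N(\theta)+1)}\theta\le\frac{2d(N(\theta)+1)}\theta.$$
Let $\hat S$ be the largest set among $B_a$ and those $S_k$ for which $k$ is critical and $J_k$ contains a point $t\le\hat\rho$. Output the predictor of $\hat S$ on $\hat S\cap B_{\hat\rho}$, and $\tilde g$ elsewhere.

Since $\hat\rho\le\rho$, the set $\hat S$ is $B_a$ or a critical $S_k$ with $k\ge j$. Bound the error of the selected predictor by the sum of the errors of all these predictors on their own sets. By Fact 1, Lemma 1(b) and (4), the expected loss on $\hat S\cap B_{\hat\rho}$ is at most
$$3\rho\theta\big(\mu(a)+4\mu(\rho)\big)\le15\,\theta\rho\mu(\rho).$$

It remains to treat $W=B_{\hat\rho}\setminus\hat S$, when this set is nonempty. For $x\in W$, the interval $[s(x),\hat\rho]$ lies in $I$. It meets no critical level, since otherwise $x\in\hat S$. In particular $\hat\rho$ lies in no critical level, so
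$$P(W)\,\lambda(\hat\rho,\rho)\le\mu(\hat\rho)\,\lambda(\hat\rho,\rho)\le\theta\mu(\rho).$$
By Lemma 2, the interval meets no long level either. The argument for (5) therefore gives $\lambda(s(x),\hat\rho)\le2\theta\sum_{k\ge j}\mathbf 1[x\in S_k]$ for almost every $x\in W$.

Since $\lambda(s,\rho)\le\lambda(s,\hat\rho)+\lambda(\hat\rho,\rho)$, inequality (4) yields $\int_W\lambda(s,\rho)\,dP\le9\theta\mu(\rho)$. By Lemma 1(a), the loss on $W$ is at most $18\,\theta\rho\mu(\rho)$. Adding the three losses gives accuracy $(18+15+18)\theta=51\theta$. ∎

### B.6. Proof of Theorem 3

Let $\ell=\lfloor m/4\rfloor$ and $w=\lfloor n/m\rfloor$. Form $4\ell$ disjoint groups of $w$ instances. We use $2\ell$ groups for the region $\mathcal X_+=\{\hat\eta\ge1/2\}$. Its complement is treated symmetrically, in the same two batches.

On $\mathcal X_+$, put $\hat s=2\hat\eta-1$, $D=2\eta-1$ and $u=\rho_{-1\max}+2\delta$. As in Sec. B.1,
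$$(1-\rho_{+1\max})D-\rho_{+1\max}-2\delta\ \le\ \hat s\ \le\ (1-\rho_{-1\max})D+u.$$
If $D\le0$, then $\hat s+(1-u)|D|\le u$. The proof of Lemma 1(a) then gives $\hat s\le u$ and $|D|\le2u\lambda(\hat s,u)$. If $D>0$ and $\hat s\le u$, then $(1-\bar u)D\le2\bar u$. Thus $|D|\le3\bar u$ wherever $\hat s\le u$.

Let $V_t=\{x\in\mathcal X_+:\hat s(x)\le t\}$ and $v=P(V_u)+1/w$. A *draw at $t$* returns the first instance of a fresh group that lies in $V_t$, or a dummy symbol if there is none. Every hypothesis labels the dummy $+1$, which does not change the VC dimension. For $t\le u$, the draw has density on $V_t$, with respect to $P$, equal to
$$\sum_{i=0}^{w-1}(1-P(V_t))^i\ \ge\ \frac1{P(V_t)+1/w}\ \ge\ \frac1v.$$
Here we used $(1-z)^w\le1/(1+wz)$ for $z\in[0,1]$.

Let $\pi$ be the sum of $\nu|_I$ and a unit mass at $a$, divided by $1+\Lambda$. The first batch queries $\ell$ draws at independent thresholds from $\pi$. At $x\in V_u$, their common law has density at least
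$$\frac{\pi([\hat s(x),u])}{v}\ge\frac{\lambda(\hat s(x),u)}{(1+\Lambda)v}.$$
Let $\hat\rho\le u$ be the largest $\hat s$ among the draws labeled $-1$, or $-1$ if there is none. Predict $+1$ on $\mathcal X_+\setminus V_{\hat\rho}$. By Fact 2 applied to $\hat s$, the expected loss there is at most $2u(1+\Lambda)v/(\ell+1)$.

The second batch queries $\ell$ draws at $\hat\rho$, and the resulting one-inclusion predictor is used on $V_{\hat\rho}$. By Fact 1, the expected loss there is at most $3\bar u\,v\,d/(\ell+1)$.

The values of $v$ for the two regions sum to at most $\mu_\delta+2/w\le\mu_\delta+4m/n$. Since $\ell+1\ge m/4$, the claim follows. ∎

### B.7. Proof of Proposition 2

We use a two-point argument in the style of Lepski (1990) and Brown & Low (1996). Let $\kappa=2\gamma\le1/5$. Take points $x_0,x_1$ of masses $\varepsilon$ and $1-\varepsilon$, with $\tilde g=+1$, $s(x_0)=1/4$ and $s(x_1)=(1+3\kappa)/4$. The class consists of the two classifiers that label $x_0$ by $+1$.

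Set $\Delta(x_0)=1/4$. By Lemma 1, $\Delta(x_1)=\kappa$ is admissible with bound $1/4$, and $\Delta(x_1)=-\kappa$ is admissible with bound $1/2$. Let $p_0$ and $p_1$ be the probabilities of $\hat g(x_1)=-1$ in these two problems. An error at $x_1$ costs $\kappa(1-\varepsilon)\ge\gamma$, so accuracy forces $p_0\le\varepsilon/4$ and $p_1\ge1/2$.

Each query contributes at most $\kappa\ln\frac{1+\kappa}{1-\kappa}\le10\gamma^2$ to the Kullback–Leibler divergence between the transcripts. The chain rule and data processing give
$$10\gamma^2m\ge p_1\ln(1/p_0)-\ln2\ge\tfrac12\ln(1/\varepsilon).$$

Now suppose that $\rho$ is known. If $\rho<s(x_1)$, output $\tilde g$. Otherwise $\mu(\rho)=1$, and we take a majority vote of $m$ labels at $x_1$. By Hoeffding's inequality, the expected excess risk is at most $|\Delta(x_1)|e^{-m\Delta(x_1)^2/2}\le m^{-1/2}$. For $m\ge16/\gamma^2$, this is at most $\gamma/4\le\gamma\rho$. ∎

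### B.8. Proof of Proposition 3

Here $\tilde g\equiv+1$ and $B_t=\{z\le\mu(t)\}$. In Sec. B.4 we may take $A_k=(2^{-k-2},2^{-k-1})$, with equal subintervals as cells. Each flipped set is then a union of at most $r+1$ intervals with rational endpoints. On the irrationals, such a set is the negative set of a polynomial in $z$ of degree at most $2r+2$.

For $r=\lfloor p/2\rfloor-1$, every target is therefore a halfspace in $X$. The proof goes through with $r\ge d/6$ in place of $r\ge d/2$. ∎

### B.9. Proof of Corollaries 1 and 2

**Corollary 1.** If $\mu(a)\ge2^{-K}$, at most $K+1$ levels are nonempty. The upper bounds follow from Lemma 2 and Theorems 1 and 2.

For the lower bounds, let $\theta=640\gamma\le\min\{1,\Lambda\}/6$ and $K'=\min\{K,\lfloor\Lambda/(3\theta)\rfloor\}$. Define $\phi$ by
$$\ln\frac{\phi(z)}{1-\phi(z)}=\ln\frac b{1-b}+\frac{\Lambda}{K'}\log_2z.$$
Then $\mu(a)=2^{-K'}\ge2^{-K}$. Each level $k<K'$ has $\nu(J_k)=\Lambda/K'\ge3\theta$ and is long. Hence
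$$N(\theta)\ge K'\ge\min\{K,\Lambda/(6\theta)\},\qquad L(\theta)=\min\{K',\Lambda\}\ge\min\{K,\Lambda\}.$$
Apply Theorems 1 and 2.

**Corollary 2(a).** Here $J_k=(\phi(2^{-k-1}),\phi(2^{-k})]$, so $\lambda_k\asymp(k+1)^{-1-\alpha}$. For small $\theta$, the number of long levels is of order $\theta^{-1/(1+\alpha)}$. Splitting the sum at $k=i/2$ shows that
$$\sum_{k\le i}2^{k-i}\lambda_k=O\big((i+1)^{-1-\alpha}\big).$$
Lemma 2 therefore gives $N(\theta)\asymp\theta^{-1/(1+\alpha)}$. Also $L(\theta)\le\Lambda=\ln3$. Apply Theorems 1 and 2.

**Corollary 2(b).** There are $K+1$ nonempty levels. For $k<K$, we have $J_k=(2^{-k-2},2^{-k-1}]$ and $\lambda_k\ge\ln2$. Thus $N(\theta)\asymp L(\theta)\asymp K$ for $\theta\le1/3$. Apply Theorems 1 and 2. ∎
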